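\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\e}{\epsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\tS}{\widetilde\Sigma}
\newcommand{\cE}{\mathcal E}
\newcommand{\tE}{\widetilde{\mathcal E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{On eigenvalues of Kendall's rank correlation matrix with dependence beyond the proportional regime}
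\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang and Wang found the limiting spectral distribution of Kendall's rank correlation matrix for $n$ observations with $p$ dependent components, assuming that $p$ is proportional to $n$. We remove this restriction. Under conditions that follow from theirs when $p\asymp n$, one system of two equations describes the spectrum for every growth rate of $p$. The main case is $p\asymp n^2$, where the law is of generalized Mar\v{c}enko--Pastur type. There our conditions are also necessary for the law to hold under all bounded deterministic shifts. For Gaussian copulas with $p\asymp n^2$, we show that exactly $n-1$ eigenvalues diverge and we find the limits of the largest and smallest of the others.

\medskip\noindent\emph{MSC2020:} 60B20, 62H20.

\noindent\emph{Keywords:} Bai--Yin law, Hoeffding decomposition, Kendall's rank correlation matrix, limiting spectral distribution.
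\end{abstract}

\section{Introduction}
Much of multivariate analysis rests on the eigenvalues of an estimated correlation matrix. For a symmetric $p\times p$ matrix $X$, the \emph{empirical spectral distribution} $F^X$ puts mass $1/p$ at each eigenvalue, and a deterministic weak limit of $F^X$ is a \emph{limiting spectral distribution} (LSD). For sample covariance matrices, Mar\v{c}enko and Pastur (1967) found the LSD, Bai and Zhou (2008) extended it to nonlinearly dependent components, and Bai and Yin (1993) found the limit of the smallest eigenvalue. The natural scale for these results is $p\asymp n$, since the matrix has rank at most $n$.

Rank correlations avoid moment assumptions. For i.i.d.\ $\bx_1,\dots,\bx_n\in\R^p$, Kendall's rank correlation matrix is
\[
K_n=\frac1N\sum_{i<j}A_{ij}A_{ij}\T,\qquad A_{ij}=\sign(\bx_i-\bx_j),\qquad N=\frac{n(n-1)}2,
\]
with the sign taken entrywise. For independent components and $p\asymp n$, its LSD is due to Bandeira, Lodhia and Rigollet (2017), the Tracy--Widom law to Bao (2019), and the central limit theorem for linear spectral statistics to Li, Wang and Li (2021). Later papers treat ties (D\"ornemann, Fleermann and Heiny, 2025), other kernels (Benaych-Georges and Espana, 2025) and moderate dimensions (Shevade and Bhattacharjee, 2026). Li, Wang and Wang (2023) obtained the LSD for dependent components when $p/n\to c\in(0,\infty)$. For Spearman's matrix with dependence, see Wu and Wang (2021) and Bouchaud et al.\ (2026).

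Kendall's matrix has a second scale, because it is a sum of $N$ rank-one matrices. Bousseyroux, Espana and Smerlak (2025) proved that, for independent components and $p/N\to\gamma$, the LSD is the Mar\v{c}enko--Pastur law of ratio $\gamma$ scaled by $1/3$. Their proof removes one component at a time and uses its independence from the others. We know of no published result at this scale for dependent components, or for the extreme eigenvalues; see Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\caption{Spectral results for Kendall's rank correlation matrix}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
&$p\asymp n$&$p\asymp n^2$\\\hline
\multicolumn{3}{|c|}{Independent components}\\\hline
LSD&Bandeira et al.\ (2017)&Bousseyroux et al.\ (2025)\\
Extreme eigenvalues&Bao (2019)&Theorem~\ref{thm:edge}\\\hline
\multicolumn{3}{|c|}{Dependent components}\\\hline
LSD&Li, Wang and Wang (2023)&Theorems~\ref{thm:lsd} and~\ref{thm:conv}\\
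Extreme eigenvalues&norm bounds: Mitra and Zhang (2014)&Theorem~\ref{thm:edge}\\\hline
\end{tabular}
\end{table}

In this paper we extend the theorem of Li, Wang and Wang to an arbitrary sequence $p=p_n$, weaken its dependence conditions, and prove almost sure convergence (Theorem~\ref{thm:lsd}). For $p\asymp n^2$ we prove a converse (Theorem~\ref{thm:conv}) and, for Gaussian copulas, a Bai--Yin law (Theorem~\ref{thm:edge}). The last result implies that the smallest eigenvalue of $K_n$ stays away from zero when $p/N\to\gamma\in(0,1)$, provided the latent correlation matrix is well conditioned.

The difficulty is that the $p\times N$ matrix of signs has neither independent rows nor independent columns. When $p\asymp n$, its degenerate Hoeffding part contributes only a deterministic shift. When $p\asymp n^2$, that part determines the whole law, and deleting one observation deletes $n-1$ dependent columns. Lemma~\ref{lem:pair} controls these columns on average, and Lemma~\ref{lem:star} controls them in spectral norm.

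Section~\ref{sec:back} gives the decomposition and preliminary bounds. Section~\ref{sec:lsd} states the general law and its converse, and Section~\ref{sec:gauss} treats Gaussian data. All proofs are in the Appendix.

\section{Background on Kendall's rank correlation matrix}\label{sec:back}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the spectral (or Euclidean), trace and Frobenius norms, $\preceq$ for the semidefinite order, and $L$ for the L\'evy distance. The population may depend on $n$ and may have ties. Limits are taken as $n\to\infty$.

\subsection{Hoeffding decomposition}
Following Bandeira et al.\ (2017) and Li, Wang and Wang (2023), write
\[
A_{ij}=A_i-A_j+\e_{ij},\qquad A_i=\E(A_{ij}\mid\bx_i)\quad(i\ne j),
\]
and put $\e_{ii}=0$. Then $\E A_i=0$, $\e_{ji}=-\e_{ij}$ and $\E(\e_{ij}\mid\bx_i)=0$. Let
\[
\Sigma_1=\cov(A_{12}),\qquad\Sigma_2=\cov(A_1),\qquad\Sigma_3=\cov(\e_{12})=\Sigma_1-2\Sigma_2 .
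\]
Each entry of $A_i$ is a nondecreasing function, with values in $[-1,1]$, of the corresponding entry of $\bx_i$. Hence the entries of $\e_{ij}$ also lie in $[-1,1]$.

\subsection{Preliminary results}
The two parts of the decomposition give the matrices
\[
W=\frac2n\sum_{i=1}^nA_iA_i\T,\qquad M=\frac1N\sum_{i<j}\e_{ij}\e_{ij}\T .
\]
The influence of one observation on $M$ is described by $H_i=\E(\e_{ij}\e_{ij}\T\mid\bx_i)$, $j\ne i$. We measure it by the Lindeberg-type quantity
\[
\ell_n(\delta)=\frac1p\,\E\tr\{H_1\mathbf 1(H_1>\delta n)\},\qquad\delta>0,
\]
where $\mathbf 1(H_1>\delta n)$ is the spectral projector of $H_1$ for $(\delta n,\infty)$.

\begin{proposition}\label{prop:pre}
For every population and every $\delta>0$:
\begin{itemize}
\item[(i)] $\rank(K_n-M)\le2n$, and $\E\|K_n-W-M\|_1\le Cp/\sqrt n$ with $C$ universal;
\item[(ii)] $p^{-1}\E\|W-2\Sigma_2\|_1\le2\sqrt{p/n}$ and $p^{-1}\E\|M-\Sigma_3\|_1\le\sqrt{p/N}+2\sqrt\delta+4\ell_n(\delta)$;
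\item[(iii)] $\ell_n(\delta)\le8\{\var(A_{12}\T A_{13})+\tr\Sigma_2^2\}/(\delta np)$.
\end{itemize}
\end{proposition}

The rank argument in (i) is that of Bousseyroux et al.\ (2025). When $\ell_n(\delta)\to0$, parts (i) and (ii) extend the approximation $K_n\approx W+\Sigma_3$ of Li, Wang and Wang to all $p=o(n^2)$. For $p\asymp n^2$, the matrix $M$ can no longer be replaced by its mean.

\section{Limiting spectral distribution of $K_n$}\label{sec:lsd}
The Stieltjes transform of a distribution $F$ on $[0,\infty)$ is $\int(\lambda-z)^{-1}dF(\lambda)$, and its values at $z<0$ determine $F$. By a \emph{shift} we mean a sequence of deterministic $p\times p$ matrices $D\succeq0$ of bounded norm. The case of main interest is $D=0$. Consider the system
\begin{equation}\label{eq:sys}
Q=(D+2x\Sigma_2+y\Sigma_3-zI)^{-1},\qquad
\frac1x=1+\frac2n\tr(\Sigma_2Q),\qquad\frac1y=1+\frac1N\tr(\Sigma_3Q).
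\end{equation}
This is the known system for $D$ plus two independent sample covariance matrices with sample sizes $n$ and $N$. For $z<0$ it has a unique solution $(x,y)\in(0,1]^2$, which extends analytically to $\mathbb C\setminus[0,\infty)$, and $p^{-1}\tr Q$ is the Stieltjes transform of a probability distribution $F_{n,D}$ on $[0,\infty)$ (Couillet, Debbah and Silverstein, 2011, Theorem 1). For independent components, Bousseyroux et al.\ (2025) suggested such a sum as a heuristic model of $K_n$.

For a random vector $\xi\in\R^p$, let $\omega(\xi)=p^{-2}\sup_{\|B\|\le1}\var(\xi\T B\xi)$, with $B$ deterministic.

\begin{theorem}\label{thm:lsd}
Let $\bx_1,\dots,\bx_n\in\R^p$ be i.i.d., with $p=p_n$ arbitrary. Assume that
\begin{itemize}
\item[(A1)] $\ell_n(\delta)\to0$ for every $\delta>0$;
\item[(A2)] $\min(p/n,n/p)\,\omega(A_1)\to0$ and $\min(p/N,N/p)\,\omega(\e_{12})\to0$;
\item[(B)] $\|\Sigma_1\|\le C_0$ for a constant $C_0$.
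\end{itemize}
Then, for every shift $D$,
\begin{equation}\label{eq:law}
L(F^{K_n+D},F_{n,D})\to0\quad\text{almost surely.}
\end{equation}
Under (B), condition (A1) holds whenever $\var(A_{12}\T A_{13})=o(np)$.
\end{theorem}

Since $\omega\le1$ for both vectors, the first half of (A2) matters only when $p\asymp n$, and the second only when $p\asymp n^2$. We now take $D=0$ and go through the regimes.

Suppose that $p/n\to c\in(0,\infty)$. Theorem 3.1 of Li, Wang and Wang assumes (B), $\omega(A_1)\to0$ and $\var(A_{12}\T A_{13})=o(p^2)$, and these imply our hypotheses. Here $y\to1$, and \eqref{eq:sys} becomes their pair of equations without the limits. They also assume that the data are continuous and that their limiting equation has a solution. In that case $x$ converges to this solution for large $\Im z$, where the equation is a contraction, and their conclusion follows.

If $p/n\to0$, then $F_{n,0}$ is asymptotic to $F^{\Sigma_1}$. If $n\ll p\ll n^2$, it is asymptotic to $F^{\Sigma_3}$. If $p\gg n^2$, it degenerates to the point mass at zero.

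Finally, suppose that $p/N\to\gamma\in(0,\infty)$ and $F^{\Sigma_3}\to\nu$. The term $2x\Sigma_2$ is then negligible, and the LSD is the generalized Mar\v{c}enko--Pastur law $F_{\gamma,\nu}$, whose Stieltjes transform satisfies
\begin{equation}\label{eq:mp}
s(z)=\int\frac{d\nu(\lambda)}{\lambda\{1-\gamma-\gamma zs(z)\}-z}.
\end{equation}
In this regime the conditions cannot be weakened.

\begin{theorem}\label{thm:conv}
Assume (B) and $p/N\to\gamma\in(0,\infty)$.
\begin{itemize}
\item[(i)] If \eqref{eq:law} holds in probability for one shift, for instance $D=0$, then (A1) holds.
\item[(ii)] The law \eqref{eq:law} holds for every shift if and only if (A1) and (A2) hold.
\end{itemize}
\end{theorem}

For independent columns, Yaskov (2016) and Xie (2026) characterize concentration of quadratic forms through the spectra of projected samples, and Xie uses strict concavity of the log-determinant. Our proof also compares log-determinants. Condition (A1) has no counterpart in their setting, as it arises from columns that share an observation.

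\begin{remark}\label{rem:block}
Suppose that (B) holds and that the components form independent blocks of size at most $k$. Expanding over blocks gives $\var(A_{12}\T A_{13})\le kp$ and $\omega(A_1)+\omega(\e_{12})\le Ck/p$. So Theorem~\ref{thm:lsd} applies for every $p$ if $k=o(n)$.

This threshold is sharp. Take $p=n^2$ and components $\sigma_{ab}U_a$, $1\le a,b\le n$, with independent symmetric signs $\sigma_{ab}$ and independent $U_a$ uniform on $[0,1]$. Each block is the binary-spin model of Bouchaud et al.\ (2026). With primes denoting the second observation,
\[
(\e_{12})_{ab}=\sigma_{ab}\{\mathbf 1(U_a>U_a')-U_a\}-\sigma_{ab}'\{\mathbf 1(U_a'>U_a)-U_a'\}.
\]
Thus $H_1$ is block diagonal, and block $a$ has an eigenvalue of at least $nU_a(1-U_a)$. Condition (A1) fails, and so does \eqref{eq:law} by Theorem~\ref{thm:conv}(i). Yet $\Sigma_1=I$, (A2) holds, and $\var(A_{12}\T A_{13})\le np$. Hence $o(np)$ cannot be replaced by $O(np)$, and in particular not by $o(p^2)$.
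\end{remark}

\section{Gaussian ensemble}\label{sec:gauss}
Throughout this section $\bx_i\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with $\|\Sigma\|\le C_0$. Strictly increasing transformations of the components do not change $K_n$, so the results hold for all continuous margins with this copula. As in Li, Wang and Wang (2023), with $\arcsin$ applied entrywise,
\[
\Sigma_2=\frac2\pi\arcsin(\Sigma/2),\qquad\Sigma_3=\frac2\pi\arcsin(\Sigma)-\frac4\pi\arcsin(\Sigma/2).
\]

\begin{proposition}\label{prop:gauss}
Conditions (A1), (A2) and (B) hold for every sequence $p=p_n$. Hence so does \eqref{eq:law}.
\end{proposition}

A weak limit does not locate individual eigenvalues. To do so, let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $K_n$, and define
\[
\psi_n(\alpha)=\alpha\Big[1+\frac1N\tr\{\Sigma_3(\alpha I-\Sigma_3)^{-1}\}\Big].
\]

\begin{theorem}\label{thm:edge}
Suppose that $p/N\to\gamma\in(0,\infty)$. The following hold almost surely.
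\begin{itemize}
\item[(i)] $\max_{k\le n-1}|3n\lambda_k/(2p)-1|\to0$.
\item[(ii)] For fixed $\alpha>\limsup\|\Sigma_3\|$, we have $\limsup\{\lambda_n-\psi_n(\alpha)\}\le0$. For fixed $\alpha$ with $0<\alpha<\liminf\lambda_{\min}(\Sigma_3)$, we have $\liminf\{\lambda_p-\psi_n(\alpha)\}\ge0$.
\item[(iii)] Suppose that $F^{\Sigma_3}\to\nu$, and that the extreme eigenvalues of $\Sigma_3$ converge to the endpoints $a\le b$ of the support of $\nu$. Let $\psi(\alpha)=\alpha\{1+\gamma\int\lambda(\alpha-\lambda)^{-1}d\nu(\lambda)\}$. Then
\[
\lambda_n\to\inf_{\alpha>b}\psi(\alpha),\qquad\text{and, if $\gamma<1$ and $a>0$,}\qquad\lambda_p\to\sup_{0<\alpha<a}\psi(\alpha)>0 .
\]
These limits are the endpoints of the support of $F_{\gamma,\nu}$.
\end{itemize}
\end{theorem}

\begin{remark}
The power series of $\arcsin$ shows that $3\Sigma_3$ is a convex combination of Hadamard powers of $\Sigma$. By Schur's inequality, $\lambda_{\min}(\Sigma_3)\ge\lambda_{\min}(\Sigma)/3$. If $\Sigma\succeq c_0I$ with $c_0>0$, and $\gamma<1$, then (ii) with $\alpha=c_0(1-\sqrt\gamma)/3$ gives
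\[
\liminf\lambda_{\min}(K_n)\ge\frac{c_0}3(1-\sqrt\gamma)^2 .
\]
On the other hand, $K_n$ is singular as soon as $p>N$.
\end{remark}

\subsection{Independent case}
For $\Sigma=I$ we have $\Sigma_3=I/3$, and \eqref{eq:mp} is the law of Bousseyroux et al.\ (2025). They also described the diverging eigenvalues heuristically and numerically. Theorem~\ref{thm:edge} shows that there are exactly $n-1$ of them, that $\lambda_n\to(1+\sqrt\gamma)^2/3$, and that $\lambda_p\to(1-\sqrt\gamma)^2/3$ for $\gamma<1$.

\subsection{Toeplitz structure and the MA(1) model}
Let $\Sigma=(\rho_{|i-j|})$ with $\sum_k|\rho_k|<\infty$. Then $\Sigma_3$ is a Toeplitz matrix with symbol
\[
f(\theta)=\frac13+2\sum_{k\ge1}\kappa_k\cos k\theta,\qquad\kappa_k=\frac2\pi\Big(\arcsin\rho_k-2\arcsin\frac{\rho_k}2\Big).
\]
By Szeg\H{o}'s theorem (Gray, 2006), the hypothesis of Theorem~\ref{thm:edge}(iii) holds, with $\nu$ the law of $f(\theta)$ for uniform $\theta$. In the MA(1) model, $\rho_k=0$ for $k\ge2$, and
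\[
\psi(\alpha)=(1-\gamma)\alpha+\frac{\gamma\alpha^2\sign(\alpha-1/3)}{\sqrt{(\alpha-1/3)^2-4\kappa_1^2}},\qquad|\alpha-1/3|>2|\kappa_1| .
\]
Since $\kappa_1=\rho_1^3/(4\pi)+O(\rho_1^5)$, weak correlations have little effect on the spectrum at this scale.

\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}
Positive constants $c,C$ do not depend on $n$ and may change from line to line. For $\mathcal I\subseteq\{1,\dots,n\}$, let $M_{\mathcal I}=N^{-1}\sum\e_{ij}\e_{ij}\T$, where the sum is over $i<j$ in $\mathcal I$.

\section{Proof of Proposition~\ref{prop:pre}}
(i) Let $\mathcal L$ and $\cE$ be the $p\times N$ matrices with columns $A_i-A_j$ and $\e_{ij}$, $i<j$. Then
\begin{equation}\label{eq:LE}
NK_n=(\mathcal L+\cE)(\mathcal L+\cE)\T,\qquad NM=\cE\cE\T,\qquad\rank\mathcal L\le n-1,
\end{equation}
which gives the rank bound. By antisymmetry, $\mathcal L\cE\T=\sum_iA_i(\sum_j\e_{ij})\T$. Since $\E\|\sum_j\e_{ij}\|^2\le np$, we get $\E\|\mathcal L\cE\T\|_1\le n^{3/2}p$. Also
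\[
\frac1N\mathcal L\mathcal L\T-W=\frac{W}{n-1}-\frac1N\Big(\sum_iA_i\Big)\Big(\sum_iA_i\Big)\T
\]
has expected trace norm at most $Cp/n$.

(ii) We use $\|X\|_1\le\sqrt p\,\|X\|_2$. The first bound follows from $\E\|W-2\Sigma_2\|_2^2\le4p^2/n$. Next,
\[
M-\Sigma_3=\frac2n\sum_i(H_i-\Sigma_3)+\frac1N\sum_{i<j}(\e_{ij}\e_{ij}\T-H_i-H_j+\Sigma_3).
\]
The summands of the last term are orthogonal, so its expected squared Frobenius norm is at most $p^2/N$. In the first term, split $H_i$ spectrally at $\delta n$ and center both parts. The upper parts contribute at most $4p\ell_n(\delta)$ to the expected trace norm. Each lower part has squared Frobenius norm at most $\delta np$, so the lower parts contribute at most $2p\sqrt\delta$.

(iii) Let $V=\cov(A_{12}\mid\bx_1)$. Since $\e_{12}=(A_{12}-A_1)+A_2$, we have $H_1\preceq2V+2\Sigma_2$, and so $\tr H_1^2\le8\tr V^2+8\tr\Sigma_2^2$. Moreover,
\[
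\var(A_{12}\T A_{13}\mid\bx_1)=\tr(V+A_1A_1\T)^2-\|A_1\|^4\ge\tr V^2 .
\]
Take expectations and use $\ell_n(\delta)\le\E\tr H_1^2/(\delta np)$.\qed

\section{Proof of Theorem~\ref{thm:lsd}}
The last assertion is Proposition~\ref{prop:pre}(iii). For the rest, fix $z=-t<0$.

\subsection{Reduction to expectations}
If $G\succeq tI$ and $X,X'\succeq0$, then
\begin{equation}\label{eq:res}
\|(G+X)^{-1}-(G+X')^{-1}\|_1\le\min\{t^{-2}\|X-X'\|_1,\ t^{-1}\rank(X-X')\}.
\end{equation}
Replacing one observation changes each $X\in\{K_n,W,M\}$ by at most $4p/n$ in trace norm. For deterministic $G$ and $\|B\|\le1$, McDiarmid's inequality therefore gives
\begin{equation}\label{eq:mcd}
\mathbb P\big(|\tr B(G+X)^{-1}-\E\tr B(G+X)^{-1}|>up\big)\le2e^{-cnu^2}.
\end{equation}
The distributions $F^{K_n+D}$ have bounded means. The $F_{n,D}$ are tight, because $Q\succeq(C+t)^{-1}I$ with $C$ independent of $t$. By \eqref{eq:mcd} and the Borel--Cantelli lemma, it suffices to prove, for each $t>0$, that
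\begin{equation}\label{eq:goal}
\E\tr(K_n+D+tI)^{-1}-\tr Q=o(p).
\end{equation}

\subsection{Two lemmas}
The first lemma is the usual fixed-point argument, as in Bai and Zhou (2008), stated without independence.

\begin{lemma}\label{lem:fix}
Let $p/k$ be bounded, let $G\succeq tI$ be deterministic, and put $R=(G+k^{-1}\sum_{l\le k}\xi_l\xi_l\T)^{-1}$. Suppose that the pairs $(\xi_l\xi_l\T,R)$ have a common law and that $\Theta=\E\xi_1\xi_1\T$ has bounded norm. With $\beta=\xi_1\T R\xi_1/k\in[0,1]$, suppose that
\begin{equation}\label{eq:hyp}
\sup_{\|B\|\le1}\E\big|\xi_1\T BR\xi_1-(1-\beta)\E\tr(BR\Theta)\big|=o(p).
\end{equation}
Let $\phi(\theta)=\theta+k^{-1}\tr\{\theta\Theta(G+\theta\Theta)^{-1}\}$. If $\theta\in[0,1]$ satisfies $\phi(\theta)=1+o(1)$, then $\E\tr R=\tr(G+\theta\Theta)^{-1}+o(p)$.
\end{lemma}

\begin{proof}
Put $q=k^{-1}\E\tr(R\Theta)$, $\hat\theta=1/(1+q)$ and $\hat Q=(G+\hat\theta\Theta)^{-1}$. Taking $B=I$ in \eqref{eq:hyp} gives $\E|1-(1-\beta)(1+q)|\to0$, so $\E|1-\beta-\hat\theta|\to0$. For bounded $B$, the resolvent identity and \eqref{eq:hyp} now give
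\[
\E\tr B(\hat Q-R)=\E\,\xi_1\T\hat QBR\xi_1-\hat\theta\,\E\tr(\hat QBR\Theta)=o(p).
\]
With $B=\Theta$, this yields $\phi(\hat\theta)=1+o(1)$. The trace term in $\phi$ is nondecreasing, so $\phi'\ge1$ and $\hat\theta-\theta\to0$. Now take $B=I$.
\end{proof}

The second lemma shows that the Sherman--Morrison formula remains approximately valid when both observations of a pair are deleted.

\begin{lemma}\label{lem:pair}
Assume (A1) and $p\asymp N$, and let $G\succeq tI$ be deterministic. Put $\e=\e_{12}$, $R=(G+M)^{-1}$, $R^\circ=(G+M_{\{3,\dots,n\}})^{-1}$ and $\beta=\e\T R\e/N$. Then
\[
\sup_{\|B\|\le1}\E\big|\e\T BR\e-(1-\beta)\e\T BR^\circ\e\big|=o(p).
\]
\end{lemma}

\begin{proof}
Let $S_i=N^{-1}\sum_{j\ge3}\e_{ij}\e_{ij}\T$ for $i=1,2$. The resolvent identity gives
\[
R\e=(1-\beta)R^\circ\e-R^\circ(S_1+S_2)R\e .
\]
By symmetry it is enough to treat $S_1$. If $P$ is the projector onto its range, then
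\begin{equation}\label{eq:cs}
|\e\T BR^\circ S_1R\e|\le\|PR^\circ B\T\e\|\,\|S_1R\e\| .
\end{equation}
The matrix $V=BR^\circ PR^\circ B\T$ does not involve $\bx_2$. It satisfies $0\preceq V\preceq t^{-2}I$ and $\tr V\le nt^{-2}$. Integrating over $\bx_2$ first, we get for every $\delta>0$
\[
\E\|PR^\circ B\T\e\|^2=\E\tr(H_1V)\le t^{-2}\{\delta n^2+p\ell_n(\delta)\}.
\]
So this expectation is $o(p)$, uniformly in $B$.

For the other factor, let $U=(\e_{12},\dots,\e_{1n})$. Since $R^{-1}\succeq UU\T/N$, we have $\|U\T RU/N\|\le1$. Hence
\[
\sum_{j=2}^n\|N^{-1}UU\T R\e_{1j}\|^2=\|U(U\T RU/N)\|_2^2\le\|U\|_2^2\le(n-1)p .
\]
The summands have the same law, so each has mean at most $p$. As $S_1R\e=N^{-1}UU\T R\e-\beta\e$, it follows that $\E\|S_1R\e\|^2\le4p$. The Cauchy--Schwarz inequality in \eqref{eq:cs} completes the proof.
\end{proof}

\subsection{Convergence of the expected Stieltjes transform}
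The equations \eqref{eq:sys} can be written as $x+n^{-1}\tr(2x\Sigma_2Q)=1$ and $y+N^{-1}\tr(y\Sigma_3Q)=1$. Since $cI\preceq Q\preceq t^{-1}I$, they imply
\begin{equation}\label{eq:xy}
1-x\le Cp/n,\qquad1-y\le Cp/N,\qquad\|x\Sigma_2\|_1\le Cn,\qquad\|y\Sigma_3\|_1\le CN .
\end{equation}
Passing to subsequences, we may assume that $p/n$ and $p/N$ converge in $[0,\infty]$. By \eqref{eq:res}, changes of rank $o(p)$ or of expected trace norm $o(p)$ do not affect \eqref{eq:goal}. Using Proposition~\ref{prop:pre}, \eqref{eq:xy} and $\rank K_n\le N$, we can replace both $K_n$ and $2x\Sigma_2+y\Sigma_3$ by
\[
\Sigma_1\ \text{ if }p/n\to0,\qquad\Sigma_3\ \text{ if }p/n\to\infty\text{ and }p/N\to0,\qquad0\ \text{ if }p/N\to\infty .
\]
This proves \eqref{eq:goal} in these three cases. Two cases remain.

\emph{The case $p\asymp N$.} Replace $K_n$ by $M$ and drop $2x\Sigma_2$ from $Q$. We apply Lemma~\ref{lem:fix} to the $k=N$ vectors $\e_{ij}$, with $G=D+tI$ and $\theta=y$. By \eqref{eq:xy}, $\phi(y)=1+o(1)$. The matrix $R^\circ$ of Lemma~\ref{lem:pair} is independent of $\e$, so (A2) gives
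\[
\E|\e\T BR^\circ\e-\tr(BR^\circ\Sigma_3)|\le t^{-1}p\,\omega(\e)^{1/2}=o(p).
\]
By \eqref{eq:res} and \eqref{eq:mcd}, $\E|\tr(BR^\circ\Sigma_3)-\E\tr(BR\Sigma_3)|\le Cp/\sqrt n$. Together with Lemma~\ref{lem:pair}, these bounds give \eqref{eq:hyp}.

\emph{The case $p\asymp n$.} Replace $K_n$ by $W+\Sigma_3$ and $y$ by $1$. Apply Lemma~\ref{lem:fix} with $k=n$, $\xi_l=\sqrt2A_l$, $G=D+tI+\Sigma_3$ and $\theta=x$. If $R^\circ$ is the resolvent without $\xi_1$, then $R\xi_1=(1-\beta)R^\circ\xi_1$ exactly. So \eqref{eq:hyp} follows as above from $\omega(A_1)\to0$.\qed

\section{Proof of Theorem~\ref{thm:conv}}
\subsection{A log-determinant identity}
Suppose that \eqref{eq:law} holds in probability for a shift $D$. Let $h(u)=u-1-\log u$, which is convex and positive except at $u=1$. Let $y_t\in(0,1]$ be the unique solution of
\begin{equation}\label{eq:yt}
y+N^{-1}\tr\{y\Sigma_3(D+tI+y\Sigma_3)^{-1}\}=1,
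\end{equation}
and put $\Lambda(t)=\log\det(D+tI+y_t\Sigma_3)+Nh(y_t)$. The partial derivative in $y_t$ vanishes by \eqref{eq:yt}, so $\Lambda'(t)=\tr(D+tI+y_t\Sigma_3)^{-1}$.

By \eqref{eq:xy}, the solution $y$ of \eqref{eq:sys} satisfies \eqref{eq:yt} up to $o(1)$, so $y-y_t\to0$. Together with $\rank(K_n-M)\le2n$, the hypothesis gives $\E\tr(D+tI+M)^{-1}-\Lambda'(t)=o(p)$ for each $t$. This difference is $O(p/t^2)$ uniformly in $t\ge1$. Also $\E\log\det(D+tI+M)-\Lambda(t)\to0$ as $t\to\infty$ for fixed $n$. Integrating over $[1,\infty)$ yields
\begin{equation}\label{eq:ld}
\E\log\det(D+I+M)=\Lambda(1)+o(p).
\end{equation}

From now on $y=y_1$, which is bounded away from zero. Define
\begin{equation}\label{eq:tau}
\theta_m=\frac{m-1}N,\qquad\tau_m=1-\sum_{l\le m}\theta_l,
\end{equation}
so that $\tau_1=1$ and $\tau_n=0$. Let $G_m=D+I+\tau_my\Sigma_3$ and $R_{m,j}=(G_m+M_{\{j,\dots,m-1\}})^{-1}\preceq I$. For $m\ge2$, put
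\[
T_m=N^{-1}(\e_{mi}\T R_{m,1}\e_{mj})_{i,j<m},\qquad\sigma_m=\E\,\e_{1m}\T(R_{m,2}-R_{m,1})\e_{1m}\ge0 .
\]
The matrix $R_{m,2}$ is independent of $\e_{1m}$, and $\|R_{m,2}-R_{m,1}\|_1\le n$. By exchangeability,
\[
\E\tr T_m=\theta_m\E\tr(R_{m,1}\Sigma_3)-\theta_m\sigma_m+O(1).
\]
The increment of $\log\det(G_m+M_{\{1,\dots,m\}})$ from $m-1$ to $m$ equals
\[
\log\det(I+T_m)-\log\det(I+\theta_my\Sigma_3R_{m,1})=\tr\log(I+T_m)-\theta_my\tr(R_{m,1}\Sigma_3)+O(1),
\]
because $p\theta_m^2=O(1)$. Take expectations, use the identity $\log(1+u)-yu=h(y)-h(y+yu)$, and sum over $m$. With \eqref{eq:ld}, this gives
\begin{equation}\label{eq:gap}
\sum_{m=2}^n\big\{\E\tr h(yI+yT_m)+y\theta_m\sigma_m\big\}=\Lambda(1)-\E\log\det(D+I+M)+O(n)=o(p).
\end{equation}
Every term on the left is nonnegative.

\subsection{Necessity of (A1)}
By \eqref{eq:gap}, there is $m\in[n/2,n]$ with $\sigma_m+\sigma_{m-1}=o(p)$. Write $R_j=R_{m,j}$, $k=m-2$, $U=(\e_{12},\dots,\e_{1,m-1})$ and $\e=\e_{1m}$. Woodbury's formula gives
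\[
R_2-R_1=R_2U(NI+U\T R_2U)^{-1}U\T R_2 .
\]
Hence, for every $v\in\R^k$,
\begin{equation}\label{eq:var}
\e\T(R_2-R_1)\e\ge2\e\T R_2Uv-N\|v\|^2-\|Uv\|^2 .
\end{equation}
Fix $\delta,\vartheta>0$. Let $P=\mathbf 1(H_1>\delta n)$, whose rank $r$ is at most $p/(\delta n)$. Let $H^-$ be the inverse of $H_1$ on the range of $P$, extended by zero, and choose $v=\vartheta U\T H^-\e/k$. Given $\bx_1$, the vector $\e$ and the columns of $U$ are i.i.d.\ with covariance $H_1$. Therefore
\begin{gather*}
\E\,\e\T R_2Uv=\vartheta\,\E\,\e_{12}\T PR_2\e_{12},\qquad\E\|v\|^2=\vartheta^2\E r/k,\\
\E\|Uv\|^2=\vartheta^2k^{-2}\E\tr(UU\T H^-UU\T)\le\vartheta^2(p\,\E r/k+p).
\end{gather*}
Since $0\preceq R_3-R_2\preceq I$ and $\|G_m-G_{m-1}\|\le C/n$, relabelling the observations gives
\[
\E\|(R_3-R_2)\e_{12}\|^2\le\E\,\e_{12}\T(R_3-R_2)\e_{12}=\sigma_{m-1}+O(p/n)=o(p).
\]
The matrix $R_3$ is independent of $(\bx_1,\bx_2)$. Operator convexity of the inverse gives $\E R_3\succeq(G_m+\Sigma_3)^{-1}\succeq cI$. Thus
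\[
\E\,\e_{12}\T PR_2\e_{12}=\E\tr(H_1P\,\E R_3)+o(p)\ge cp\ell_n(\delta)+o(p).
\]
Taking expectations in \eqref{eq:var} and using $\sigma_m=o(p)$, we obtain $2c\vartheta\limsup\ell_n(\delta)\le C\vartheta^2(1+1/\delta)$. Letting $\vartheta\downarrow0$ proves (i).

\subsection{Necessity of (A2)}
Let $Q_D=(D+I+y\Sigma_3)^{-1}$ and $q=N^{-1}\tr(Q_D\Sigma_3)=1/y-1$. Fix $s\in(0,1)$. Convexity of $h$ and exchangeability give
\[
\E\tr h(yI+yT_m)\ge(m-1)\,\E h\{y+y(T_m)_{11}\}.
\]
By \eqref{eq:gap}, we can choose $m\in[sn/2,sn]$ so that the last expectation tends to zero. As $(T_m)_{11}$ is bounded, $\E|(T_m)_{11}-q|\to0$.

Now $R_{m,1}\preceq G_m^{-1}\preceq Q_D/\tau_m$ and $\tau_m\ge1-s^2$. So $\zeta=\e_{1m}\T Q_D\e_{1m}/N$ has mean $q$ and satisfies $\zeta\ge(1-s^2)(T_m)_{11}$. It follows that
\[
\E|\zeta-q|=2\E(q-\zeta)_+\le2s^2q+o(1).
\]
The variable $\zeta$ is bounded and its law does not depend on $m$. Letting $s\downarrow0$ gives $\var(\e_{12}\T Q_D\e_{12})=o(p^2)$.

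Suppose now that \eqref{eq:law} holds for every shift. Given symmetric matrices $B$ with $\|B\|\le1$, set
\[
Q^*=\frac{2I+B}{3(1+C_0)},\qquad y^*=\frac1{1+N^{-1}\tr(Q^*\Sigma_3)},\qquad D=(Q^*)^{-1}-I-y^*\Sigma_3 .
\]
Then $D$ is a shift and $y^*$ solves \eqref{eq:yt} at $t=1$, so $Q_D=Q^*$. Applying the previous conclusion to $B$ and to $0$ gives $\var(\e_{12}\T B\e_{12})=o(p^2)$. The sequence $B$ was arbitrary, so $\omega(\e_{12})\to0$. The other half of (A2) is automatic here. Sufficiency in (ii) is Theorem~\ref{thm:lsd}.\qed

\section{Proof of Proposition~\ref{prop:gauss}}
Let $(\zeta_1,\dots,\zeta_p)\sim N(0,\Sigma)$. For arbitrary square-integrable functions $\varphi_a$, we have the standard bound
\begin{equation}\label{eq:schur}
\big\|\cov\{(\varphi_a(\zeta_a))_{a\le p}\}\big\|\le C_0\max_a\var\varphi_a(\zeta_a).
\end{equation}
Indeed, the Hermite expansion writes this covariance as $\sum_{k\ge1}D_k\Sigma^{\circ k}D_k$. Here the $D_k$ are diagonal, $\sum_kD_k^2$ is the diagonal matrix of variances, and $\Sigma^{\circ k}\preceq C_0I$ by Schur's inequality. It follows that $\|\Sigma_1\|\le C_0$ and $\|H_1\|\le C_0$, which proves (B) and (A1).

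Let $u_i=\Phi(\bx_i)$ entrywise, where $\Phi$ is the standard normal distribution function. Then $A_i=2u_i-1$ and, almost surely, $\e_{ij}=\chi(u_i-u_j)$. Here $\chi$ is the $1$-periodic function with
\[
\chi(v)=1-2v=\sum_{k\ge1}\frac2{\pi k}\sin(2\pi kv),\qquad0<v<1 .
\]
Let $\chi_J$ be the sum of the first $J$ terms, and put $\tilde\e_{ij}=\chi_J(u_i-u_j)$. The function $\chi_J$ is $4J$-Lipschitz, and $\int_0^1(\chi-\chi_J)^2\le1/J$. For $\|B\|\le1$, the Gaussian Poincar\'e inequality gives $\var(A_1\T BA_1)\le Cp$, as in Li, Wang and Wang (2023), and likewise $\var(\tilde\e_{12}\T B\tilde\e_{12})\le C_Jp$. Also
\[
\E|\e_{12}\T B\e_{12}-\tilde\e_{12}\T B\tilde\e_{12}|\le2p/\sqrt J .
\]
Since $|\e_{12}\T B\e_{12}|\le p$, we obtain $\omega(\e_{12})\le C/\sqrt J+C_J/\sqrt p$ for every $J$. Together with $\omega(A_1)\le C/p$, this proves (A2).\qed

\section{Proof of Theorem~\ref{thm:edge}}
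We add the observations one at a time and keep a barrier outside the spectrum. This method is due to Batson, Spielman and Srivastava (2012). Srivastava and Vershynin (2013) and Chafa\"i and Tikhomirov (2018) developed it for independent rank-one updates, and our small moves $d_m$ of the barrier follow the regularity shifts of the latter paper. Here an update has rank up to $n-1$ and depends on the past, so we control the whole resolvent by a matrix supermartingale.

In this section, $a\lesssim b$ means $a\le b(\log n)^C$ for large $n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. All such bounds are uniform in the indices, so polynomially many events may be intersected. Write $\bx_i=\Sigma^{1/2}g_i$ with $g_i$ standard Gaussian. Lipschitz constants are taken with respect to the $g_i$, with the Frobenius norm on matrices. Unless stated otherwise, $\E_m$ is expectation given $g_1,\dots,g_m$.

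Take $J=\lceil\log^6n\rceil$ in the definition of $\tilde\e_{ij}$. Let $\tE$, $\tS$ and $\widetilde H_i$ be the analogues of $\cE$, $\Sigma_3$ and $H_i$ for $\tilde\e_{ij}$.

\subsection{Smoothing}
The following lemma is a version of the matrix martingale bound of Tropp (2011).

\begin{lemma}\label{lem:mart}
Let $\Delta_1,\dots,\Delta_n\succeq0$ be adapted to a filtration with conditional expectations $\E_l$. Suppose that their dimension and norms are at most $n^C$, and that $\max_l\|\Delta_l\|\le b$ w.o.p., where $b\ge n^{-C}$ is deterministic. For $0<\eta\le1$ and $\vs=\pm1$, w.o.p.\ for all $m$,
\[
\sum_{l\le m}\{\vs(\Delta_l-\E_{l-1}\Delta_l)-\eta\,\E_{l-1}\Delta_l\}\preceq2\eta^{-1}b(\log n)^2I .
\]
\end{lemma}

\begin{proof}
Suppose first that $\|\Delta_l\|\le b$ always, and put $\vartheta=\eta/b$. The inequality $e^v\le1+v+v^2$ on $[-1,1]$ gives
\[
\log\E_{l-1}e^{\vs\vartheta\Delta_l}\preceq\vartheta(\vs+\eta)\E_{l-1}\Delta_l .
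\]
By Lieb's concavity theorem, the trace exponential of $\vartheta$ times the sum in the statement is a supermartingale. The maximal inequality gives the bound without the factor $2$, outside probability $n^Ce^{-\log^2n}$.

In general, apply this to $\Delta_l\mathbf 1(\|\Delta_l\|\le b)$. The discarded parts have expected norm $O(n^{-k})$ for every $k$. By Markov's inequality, they and their conditional expectations are absorbed w.o.p.\ by the factor $2$.
\end{proof}

Let $(r,\sigma^2)$ be either $(\chi_J,1)$ or $(\chi-\chi_J,1/J)$, and put $r_{ij}=r(u_i-u_j)$. Given either observation, $r_{ij}$ is centered, and by \eqref{eq:schur} its covariance is at most $C_0\sigma^2I$. The function $|r|$ extends continuously across the integers and is $(4J+2)$-Lipschitz. Gaussian concentration therefore gives $\max_{i\ne j}\|r_{ij}\|^2\le2\sigma^2p$ w.o.p.

Apply Lemma~\ref{lem:mart} with $\eta=\vs=1$, revealing $g_m$ first and then $g_1,\dots,g_{m-1}$. This gives $\|\sum_{j<m}r_{mj}r_{mj}\T\|\le C\sigma^2N\log^2n$ w.o.p. A second application, to these sums as $m$ varies, gives $\|\sum_{i<j}r_{ij}r_{ij}\T\|\le C\sigma^2N\log^4n$. Hence, w.o.p.,
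\begin{equation}\label{eq:smooth}
\|\cE-\tE\|\le C\sqrt N/\log n,\qquad\|\tE\|\le C\sqrt N\log^2n .
\end{equation}
By \eqref{eq:schur}, we also have $\|\tS-\Sigma_3\|\le C/\sqrt J$ and $\|\widetilde H_j\|\le C_0$. Lemma~\ref{lem:mart}, with $\eta=n^{-1/2}$ and both signs, then gives w.o.p.
\begin{equation}\label{eq:H}
\Big\|\sum_{j<m}(\widetilde H_j-\tS)\Big\|\lesssim\sqrt n\qquad(2\le m\le n).
\end{equation}

\subsection{The columns contributed by one observation}
Let $U_m=(\tilde\e_{m1},\dots,\tilde\e_{m,m-1})$. In the next lemma, $B$ may depend on the same earlier observations as $U_m$.

\begin{lemma}\label{lem:star}
Let $B=B(g_1,\dots,g_{m-1})$ be symmetric, with $\|B\|\lesssim1$ everywhere and $\Lip(B)\lesssim n^{-1/2}$. Then, w.o.p.,
\[
\|U_m\T BU_m-\tr(B\tS)I\|\lesssim n^{1.6}.
\]
Moreover, for each deterministic unit vector $v$, we have $\|\E_{m-1}U_mvv\T U_m\T\|\lesssim1$ w.o.p.
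\end{lemma}

\begin{proof}
Write $\chi_J(u-u')=\sum_{k=1}^{2J}f_k(u)e_k(u')$, where the $f_k$ and $e_k$ have mean zero on $[0,1]$, are bounded by $1$, and are $2\pi J$-Lipschitz. Fix a unit vector $v\in\R^{m-1}$. With $\circ$ denoting the entrywise product,
\[
U_mv=\phi(w):=\sum_kf_k(u_m)\circ w_k,\qquad w_k=\sum_{j<m}v_je_k(u_j)\in\R^p .
\]
The vector $w=(w_k)\in\R^{2Jp}$ has $\Lip(w)\lesssim1$. Let $\hat w$ be $w$ with each entry clipped to $[-\log n,\log n]$. The entries of $w$ are bounded by $\sqrt n$, and Hoeffding's inequality gives $w=\hat w$ w.o.p. Define
\[
\Gamma(w)=\E_{m-1}\phi(w)\phi(w)\T=\sum_{k,l}\diag(w_k)F_{kl}\diag(w_l),\qquad F_{kl}=\E f_k(u_m)f_l(u_m)\T .
\]
By \eqref{eq:schur} and Cauchy--Schwarz, $\|F_{kl}\|\le C_0$. So $\hat\Gamma=\Gamma(\hat w)$ satisfies $\|\hat\Gamma\|\lesssim1$, which proves the second assertion. The inequality $\|\diag(d)F\diag(d')\|_2\le\|d\|\,\|F\|\max_a|d'_a|$ gives $\Lip(\hat\Gamma)\lesssim1$.

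Each of the next three bounds holds outside probability $e^{-n^{1.1}}$, by Gaussian concentration.
\begin{itemize}
\item The variable $\|w-\hat w\|$ has mean $o(1)$ and Lipschitz constant $\lesssim1$, so it is at most $n^{0.6}$. Since $\|\phi(\hat w)\|\lesssim n$, we get $|\phi(w)\T B\phi(w)-\phi(\hat w)\T B\phi(\hat w)|\lesssim n^{1.6}$.
\item Given $g_1,\dots,g_{m-1}$, the form $\phi(\hat w)\T B\phi(\hat w)$ has Lipschitz constant $\lesssim n$ in $g_m$. So it is within $n^{1.6}$ of its conditional mean $\tr(B\hat\Gamma)$.
\item The variable $\tr\{B(\hat\Gamma-\tS)\}$ has Lipschitz constant $\lesssim n$. So it is within $n^{1.6}$ of its mean.
\end{itemize}

It remains to bound this mean. The columns of $U_m$ are centered and uncorrelated, so $\E\Gamma(w)=\tS$ and $\|\E\hat\Gamma-\tS\|=O(n^{-10})$. For Lipschitz maps $F,G$ between Euclidean spaces, with Jacobians $F',G'$, the Gaussian covariance identity (see Houdr\'e and P\'erez-Abreu, 1995) reads
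\[
\E\langle F(g),G(g)\rangle-\langle\E F,\E G\rangle=\int_0^1\E\tr\big\{F'(g)\T G'(sg+\sqrt{1-s^2}\,g^*)\big\}\,ds,
\]
where $g,g^*$ are independent standard Gaussian vectors. Take $F=B$ and $G=\hat\Gamma$. The map $\hat\Gamma$ is a polynomial in $\hat w\in\R^{2Jp}$, so its Jacobian has rank at most $2Jp$. Therefore
\[
|\E\tr\{B(\hat\Gamma-\tS)\}|\le2Jp\,\Lip(B)\Lip(\hat\Gamma)+o(1)\lesssim n^{1.5}.
\]
A union bound over a $1/4$-net of at most $9^n$ unit vectors $v$ completes the proof.
\end{proof}

\subsection{Block updates for the two edges}
Let $\vs=1$ for the upper bound in (ii) and $\vs=-1$ for the lower bound. In each case we define matrices $Y_m$ depending on $g_1,\dots,g_m$, and put $X_1=0$ and $X_m=\sum_{l=2}^mY_lY_l\T$.

For $\vs=1$, take $Y_m=U_m/\sqrt N$. By \eqref{eq:LE}, \eqref{eq:smooth} and Weyl's inequality, w.o.p.,
\begin{equation}\label{eq:up}
\lambda_n^{1/2}\le\|\cE\|/\sqrt N\le\lambda_{\max}(X_n)^{1/2}+o(1).
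\end{equation}

For $\vs=-1$, we use the splitting of pairwise comparisons into gradients and cycles; see Jiang et al.\ (2011). Let $\Pi_m$ project $\R^N$ onto the vectors that are supported on pairs $i<j\le m$ and are orthogonal to all vectors $(v_i-v_j)_{i<j}$. These subspaces increase with $m$, and $\mathcal L\Pi_n=0$. Let $P_m$ be the centering projector in $\R^{m-1}$, and let $Z_m$ have columns $(m-1)^{-1}\sum_{l<m}\tilde\e_{jl}$, $j<m$. We claim that
\begin{equation}\label{eq:hodge}
\tE(\Pi_m-\Pi_{m-1})\tE\T=\frac{m-1}m(U_m+Z_m)P_m(U_m+Z_m)\T,\qquad\|Z_m\|\le\frac{\|\tE\|}{\sqrt{m-1}}.
\end{equation}
For $\zeta\in\R^p$, the quantity $\|\Pi_m\tE\T\zeta\|^2$ is the minimum of $\sum_{i<j\le m}(\zeta\T\tilde\e_{ij}-v_i+v_j)^2$ over $v\in\R^{m-1}$ and $v_m\in\R$. Separate the terms with $j=m$ and minimize over $v_m$. This leaves
\[
\|\Pi_{m-1}\tE\T\zeta\|^2+(m-1)\|P_m(v-Z_m\T\zeta)\|^2+\|P_m(v+U_m\T\zeta)\|^2 .
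\]
Minimizing over $v$ proves the identity. The norm bound follows from $(m-1)Z_mv=\sum_{j<l<m}(v_j-v_l)\tilde\e_{jl}$.

Let $m_0=\lceil\sqrt n\rceil$. Take $Y_m=0$ for $m\le m_0$, and $Y_m=\{(m-1)/(mN)\}^{1/2}(U_m+Z_m)P_m$ otherwise. Since $NK_n\succeq\cE(\Pi_n-\Pi_{m_0})\cE\T$, we have w.o.p.
\begin{equation}\label{eq:low}
\lambda_p^{1/2}\ge\lambda_{\min}(X_n)^{1/2}-o(1).
\end{equation}

The blocks have two properties in both cases. With $\theta_m$ as in \eqref{eq:tau}, the first is that, w.o.p.,
\begin{equation}\label{eq:P1}
\vs\big(\E_{m-1}Y_mY_m\T-\theta_m\tS\big)\preceq n^{-1.4}I .
\end{equation}
For $\vs=1$, this is \eqref{eq:H}. For $\vs=-1$ and $m\le m_0$, it holds because $\theta_m\le Cn^{-1.5}$. For $\vs=-1$ and $m>m_0$, note that $\E_{m-1}U_m=0$ and that $Z_m$ does not involve $g_m$. With $v$ the unit vector with equal positive entries,
\[
\E_{m-1}Y_mY_m\T\succeq\frac{m-1}{mN}\Big(\sum_{j<m}\widetilde H_j-\E_{m-1}U_mvv\T U_m\T\Big).
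\]
So \eqref{eq:P1} follows from \eqref{eq:H} and the second assertion of Lemma~\ref{lem:star}.

The second property concerns a deterministic symmetric matrix $T$. W.o.p., if $T-\vs X_{m-1}\succeq(2\log^4n)^{-1}I$, then its inverse $R$ satisfies
\begin{equation}\label{eq:P2}
\|Y_m\T R^kY_m\|\le N^{-1}\tr(R^k\tS)+n^{-0.2},\qquad k=1,2 .
\end{equation}
To see this, write $X_{m-1}=\cE'\Pi(\cE')\T/N$. Here $\cE'$ consists of the columns of $\tE$ with $i<j<m$, and $\Pi$ is a deterministic projector. Each observation enters fewer than $n$ columns, so $\Lip(\cE')\lesssim\sqrt n$.

Replace $\cE'$ by its nearest point, in Frobenius norm, in the convex set $\{\|\cdot\|\le\sqrt N\log^3n\}$. This map is $1$-Lipschitz. The resulting matrix $\bar X$ therefore has $\Lip(\bar X)\lesssim n^{-1/2}$, and it equals $X_{m-1}$ w.o.p.\ by \eqref{eq:smooth}. Put
\[
B=\varphi(T-\vs\bar X),\qquad\varphi(s)=\max\{s,(2\log^4n)^{-1}\}^{-k}.
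\]
A Lipschitz function acts on symmetric matrices with the same constant in Frobenius norm. So Lemma~\ref{lem:star} applies to $B$, uniformly in $T$, and w.o.p.\ $B=R^k$ on the event in question. This proves \eqref{eq:P2} for $\vs=1$. For $\vs=-1$, use in addition that $\|Z_m\|/\sqrt N\lesssim n^{-1/4}$ w.o.p.\ for $m>m_0$.

\subsection{The barrier argument and proof of (ii)}
Let $\alpha$ be as in (ii), so that $\vs(\alpha I-\tS)\succeq cI$ for large $n$. Fix $\eta\in(0,1/2)$ and put
\[
\kappa=\vs N^{-1}\tr\{\tS(\alpha I-\tS)^{-1}\},\qquad y=1+\vs(\kappa+\eta),\qquad y'=\frac y{1+\vs\eta/2}.
\]
Then $\alpha y=\psi_n(\alpha)+\vs\alpha\eta+o(1)$. If $y<\eta$, then $\vs=-1$ and $\lambda_p\ge0\ge\psi_n(\alpha)-2\alpha\eta-o(1)$, which suffices. So assume that $y\ge\eta$.

We define barriers $t_m$ recursively, starting from $t_1=\alpha y$. With $\tau_m$ as in \eqref{eq:tau}, let
\[
S_m=\vs(t_mI-X_m-\tau_my\tS),\qquad R_m=S_m^{-1},\qquad q_m=N^{-1}\tr(R_m\tS).
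\]
Thus $S_1\succeq cI$ and $q_1=\kappa/y$. The number $q^*=q_1+\eta/(2y)$ satisfies $1-\vs q^*=1/y'>0$. Call $m$ \emph{good} if
\[
S_m\succeq(\log n)^{-4}I\quad\text{and}\quad q_m\le q_1+\eta/(4y).
\]
The index $1$ is good for large $n$.

Suppose that $1,\dots,m-1$ are good. Let $d_m$ be the least nonnegative multiple of $n^{-2}$ such that
\[
N^{-1}\tr\{(S_{m-1}+d_mI)^{-2}\tS\}\le\log n .
\]
Then $d_m\le1$ for large $n$. Set
\[
t_m=t_{m-1}+\vs d_m,\qquad\hat R=(S_{m-1}+d_mI+\vs\theta_my\tS)^{-1},\qquad\Delta_m=\hat RY_mY_m\T\hat R .
\]
If some earlier index is not good, set $\Delta_m=0$ instead. The matrix $\hat R$ is a function of $g_1,\dots,g_{m-1}$. It satisfies $0\prec\hat R\preceq2(\log n)^4I$ and $S_m=\hat R^{-1}-\vs Y_mY_m\T$. Since $\theta_m\le2/n$, the resolvent identity gives
\begin{equation}\label{eq:exp}
\|\hat R-(S_{m-1}+d_mI)^{-1}+\vs\theta_my\hat R\tS\hat R\|\lesssim n^{-2}.
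\end{equation}

The barrier $t_m$ lies in a deterministic set of at most $n^3+1$ points. By a union bound, \eqref{eq:P2} applies to $\hat R$. So w.o.p., for every $m$ whose predecessors are good,
\[
\|Y_m\T\hat RY_m\|\le q_{m-1}+o(1)\le q^*,\qquad\|\Delta_m\|=\|Y_m\T\hat R^2Y_m\|\le2\log n .
\]
It follows that $S_m\succ0$. For either sign, Woodbury's formula gives
\[
R_m=\hat R+\vs\hat RY_m(I-\vs Y_m\T\hat RY_m)^{-1}Y_m\T\hat R\preceq\hat R+\vs y'\Delta_m .
\]
By \eqref{eq:P1}, $-\vs\theta_m\hat R\tS\hat R\preceq-\vs\E_{m-1}\Delta_m+n^{-1.4}\hat R^2$. Combining these bounds with \eqref{eq:exp} and $y=y'(1+\vs\eta/2)$ gives
\begin{equation}\label{eq:rec}
R_m\preceq(S_{m-1}+d_mI)^{-1}+y'\Xi_m+n^{-1.3}I,\qquad\Xi_m=\vs(\Delta_m-\E_{m-1}\Delta_m)-\frac\eta2\E_{m-1}\Delta_m .
\end{equation}

Apply Lemma~\ref{lem:mart} to the matrices $\Delta_m$ and to the scalars $N^{-1}\tr(\Delta_m\tS)$. The latter are at most $C\log n/n$ w.o.p., since $\rank\Delta_m\le n$. We obtain, w.o.p.\ for all $m$,
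\[
\sum_{l\le m}\Xi_l\preceq C(\log n)^3I,\qquad\sum_{l\le m}N^{-1}\tr(\Xi_l\tS)\le C(\log n)^3/n .
\]
Also $(S_{m-1}+d_mI)^{-1}\preceq R_{m-1}$, and the minimality of $d_m$ gives
\[
q_{m-1}-N^{-1}\tr\{(S_{m-1}+d_mI)^{-1}\tS\}=\int_0^{d_m}N^{-1}\tr\{(S_{m-1}+sI)^{-2}\tS\}\,ds\ge(d_m-n^{-2})_+\log n .
\]
Summing \eqref{eq:rec} therefore yields, whenever $1,\dots,m-1$ are good,
\[
0\prec R_m\preceq C(\log n)^3I,\qquad0\le q_m\le q_1+o(1)-\log n\sum_{l=2}^m(d_l-n^{-2})_+ .
\]
So $m$ is good as well. By induction, w.o.p.\ all indices are good and $\sum_ld_l\le C/\log n$.

In particular $\vs(t_nI-X_n)=S_n\succ0$, where $t_n=\psi_n(\alpha)+\vs\alpha\eta+o(1)$. Apply \eqref{eq:up} or \eqref{eq:low} and the Borel--Cantelli lemma, and let $\eta\downarrow0$ along a sequence. This proves (ii).

\subsection{Proof of (i) and (iii)}
Let $\mathbf A=(A_1,\dots,A_n)$. For a unit vector $v$, the variable $\|\mathbf Av\|$ is $C$-Lipschitz and has second moment $p/3$. Gaussian concentration and a $1/4$-net give $\|\mathbf A\T\mathbf A-(p/3)I\|\le Cn^{1.6}$ w.o.p. Now $\mathcal L\mathcal L\T=n\mathbf AP_{n+1}\mathbf A\T$, where $P_{n+1}$ is the centering projector in $\R^n$. So $\mathcal L$ has $n-1$ nonzero singular values, all equal to $(np/3)^{1/2}\{1+o(1)\}$. Since $\|\cE\|\lesssim n$ w.o.p.\ by \eqref{eq:smooth}, Weyl's inequality and \eqref{eq:LE} prove (i).

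For (iii), let $u_-$ and $u_+$ be the endpoints of the support of $F_{\gamma,\nu}$. By Proposition~\ref{prop:gauss} and $n=o(p)$, we have $\liminf\lambda_n\ge u_+$ and $\limsup\lambda_p\le u_-$. Together with (ii), this gives
\[
u_+\le\liminf\lambda_n\le\limsup\lambda_n\le\inf_{\alpha>b}\psi(\alpha).
\]
If $\gamma<1$ and $a>0$, then $\psi(\alpha)>0$ for small $\alpha>0$, and likewise
\[
0<\sup_{0<\alpha<a}\psi(\alpha)\le\liminf\lambda_p\le\limsup\lambda_p\le u_- .
\]

We close both chains with Theorem 4.1 of Silverstein and Choi (1995). Let $u\ne0$ lie outside the support of $F_{\gamma,\nu}$, and put $\underline s(u)=\gamma s(u)-(1-\gamma)/u$. That theorem states that $\underline s(u)\ne0$, that $\alpha(u)=-1/\underline s(u)$ lies outside the support of $\nu$, and that $\psi(\alpha(u))=u$.

On $(u_+,\infty)$, the function $\alpha(u)$ is continuous and tends to infinity with $u$. Hence it exceeds $b$, and $\inf_{\alpha>b}\psi(\alpha)\le u_+$. If $\gamma<1$ and $a>0$, then on $(0,u_-)$ it is continuous and nonzero, and it tends to $0$ from above as $u\downarrow0$. Hence it lies in $(0,a)$, and $\sup_{0<\alpha<a}\psi(\alpha)\ge u_-$. This proves (iii).\qed

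\begin{thebibliography}{99}\small
\bibitem{BY} Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} 21, 1275--1294.
\bibitem{BZ} Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} 18, 425--442.
\bibitem{BLR} Bandeira, A. S., Lodhia, A. and Rigollet, P. (2017). Mar\v{c}enko--Pastur law for Kendall's tau. \emph{Electron. Commun. Probab.} 22.
\bibitem{Bao} Bao, Z. (2019). Tracy--Widom limit for Kendall's tau. \emph{Ann. Statist.} 47, 3504--3532.
\bibitem{BSS} Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721.
\bibitem{BGE} Benaych-Georges, F. and Espana, T. (2025). Random matrices and U-statistics. arXiv:2509.25551.
\bibitem{BBES} Bouchaud, J.-P., Bousseyroux, P., Espana, T. and Smerlak, M. (2026). Spectra of high-dimensional Spearman correlation matrices under scale-mixture dependence. arXiv:2607.25486.
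\bibitem{BES} Bousseyroux, P., Espana, T. and Smerlak, M. (2025). Another Mar\v{c}enko--Pastur law for Kendall's tau. arXiv:2503.18645.
\bibitem{CT} Chafa\"i, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170, 847--889.
\bibitem{CDS} Couillet, R., Debbah, M. and Silverstein, J. W. (2011). A deterministic equivalent for the analysis of correlated MIMO multiple access channels. \emph{IEEE Trans. Inform. Theory} 57, 3493--3514.
\bibitem{DFH} D\"ornemann, N., Fleermann, M. and Heiny, J. (2025). Ties, tails and spectra: on rank-based dependency measures in high dimensions. arXiv:2508.14992.
\bibitem{Gray} Gray, R. M. (2006). Toeplitz and circulant matrices: a review. \emph{Found. Trends Commun. Inf. Theory} 2.
\bibitem{HP} Houdr\'e, C. and P\'erez-Abreu, V. (1995). Covariance identities and inequalities for functionals on Wiener and Poisson spaces. \emph{Ann. Probab.} 23, 400--419.
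\bibitem{JLYY} Jiang, X., Lim, L.-H., Yao, Y. and Ye, Y. (2011). Statistical ranking and combinatorial Hodge theory. \emph{Math. Program.} 127, 203--244.
\bibitem{LWW} Li, Z., Wang, C. and Wang, Q. (2023). On eigenvalues of a high-dimensional Kendall's rank correlation matrix with dependence. \emph{Sci. China Math.} 66, 2615--2640. Numbering follows arXiv:2109.13624.
\bibitem{LWL} Li, Z., Wang, Q. and Li, R. (2021). Central limit theorem for linear spectral statistics of large dimensional Kendall's rank correlation matrices and its applications. \emph{Ann. Statist.} 49, 1569--1593.
\bibitem{MP} Mar\v{c}enko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1, 457--483.
\bibitem{MZ} Mitra, R. and Zhang, C.-H. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195.
\bibitem{SB} Shevade, R. and Bhattacharjee, M. (2026). Limiting spectral distribution of moderately large Kendall's correlation matrix and its application. arXiv:2603.08353.
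\bibitem{SC} Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 295--309.
\bibitem{SV} Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41, 3081--3111.
\bibitem{Tropp} Tropp, J. A. (2011). Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16, 262--270.
\bibitem{WW} Wu, Z. and Wang, C. (2021). Limiting spectral distribution of large dimensional Spearman's rank correlation matrices. arXiv:2112.12347.
\bibitem{Xie} Xie, X. (2026). Radial Marchenko--Pastur laws: projection characterizations and rigidity. arXiv:2609.08328.
\bibitem{Yas} Yaskov, P. (2016). Necessary and sufficient conditions for the Marchenko--Pastur theorem. \emph{Electron. Commun. Probab.} 21.
\end{thebibliography}
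\end{document}
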